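\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dc}{d_{\mathrm{cut}}}

\title{A Few Anchors Suffice: A Short Proof of the Cut Distance Bound for Graphon Moment Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graphon can be learned from sampled graphs by matching the densities of small subgraphs. Ramezanpour, Tenorio, Marques, Sabharwal and Segarra proved that, given enough data, matching all motifs on $k$ nodes recovers the graphon to within $22/\sqrt{\log_2 k}$ in cut distance. Their proof cites the inverse counting lemma, which in turn rests on the weak regularity lemma and on a sampling theorem for the cut norm. We give a short proof that invokes none of these results. We label each node by its adjacencies to a few anchor nodes and show directly that the histogram of these labels estimates every graphon. The theorem then follows from the triangle inequality and one application of McDiarmid's inequality. The argument lowers the constant from $22$ to $13$ and needs no union bound over motifs.
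\end{abstract}

\section{Introduction}

Graphons are a standard nonparametric model for large dense networks~\cite{bclsv,lovasz}. A basic obstacle to estimating them is that the latent positions of the nodes are never observed. Subgraph densities can be computed without these positions, which makes them natural statistics to fit. The MomentNet estimator of Ramezanpour et al.~\cite{source} trains a neural representation of a graphon to reproduce such densities. The main theorem of that paper states that an accurate fit on enough data is close to the true graphon in cut distance.

The difficulty in this theorem lies in passing from densities to cut distance. In~\cite{source}, that step is a citation of the inverse counting lemma of Borgs, Chayes, Lov\'asz, S\'os and Vesztergombi~\cite{bclsv}. The usual proof of the lemma shows that a sampled graph is itself close to its graphon. It constructs a weak regular partition, proves that the error of the partition remains small after the nodes are sampled, corrects the sizes of the parts, and then accounts for the randomness of the edges.

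Most of this work can be avoided. It is enough that \emph{some} function of the sampled graph be close to the graphon, so we may use a partition that is visible in the sample. We take the partition by adjacency to the first $m$ nodes, which we call anchors. A test function that has mean zero on every part is orthogonal to the neighborhood of every anchor. Since the anchors are random, the function is then nearly orthogonal to the neighborhood of a typical node, and this is what the cut distance measures. What remains is to estimate a distribution on a finite set from independent draws.

We make three contributions.
\begin{enumerate}
\item We show, without any iteration, that $m$ random anchors give a block model with expected cut distance error at most $5/(2\sqrt m)$.
\item We deduce the main theorem of~\cite{source} under its original hypotheses and with a smaller constant.
\item We obtain from the same proof a bound that holds for every graph size and every fitting error.
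\end{enumerate}

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:method} defines the anchor histogram and states the theorem, and Section~\ref{sec:conclusions} discusses its scope. Appendix~\ref{app:related} compares the argument with earlier work, and Appendix~\ref{app:proof} contains the complete proof.

\section{Background, Related Works and Problem Formulation}
\label{sec:background}

We first recall the objects that appear in the theorem and the standard facts that we use. The sources of the ideas in the proof are discussed more fully in Appendix~\ref{app:related}.

\paragraph{Graphons and Block Models}
A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. The random graph $G_n(W)$ on $[n]=\{1,\dots,n\}$ has independent uniform latent positions $x_1,\dots,x_n$ and, given these, contains each edge $ij$ independently with probability $W(x_i,x_j)$. A \emph{block model} $B=(\pi,Q)$ is a graphon with a finite latent space. Here $\pi$ is a probability distribution on a finite set $A$, and $Q:A^2\to[0,1]$ is symmetric.

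\paragraph{Cut Distance}
For graphons or block models $U$ and $W$, let
\begin{equation}\label{eq:cut}
\dc(U,W)=\inf_{(X,Y)}\ \sup_{f,g}\ \Bigl|\E\bigl[f(X,Y)\,g(X',Y')\,\bigl(U(X,X')-W(Y,Y')\bigr)\bigr]\Bigr|.
\end{equation}
The infimum is over couplings $(X,Y)$ of the two latent distributions, $(X',Y')$ is an independent copy of $(X,Y)$, and $f,g$ are measurable with values in $[0,1]$. This is the usual cut distance: it is a pseudometric bounded by $1$, and on $[0,1]$ it agrees with the definition by measure-preserving bijections~\cite{bclsv,janson}.

\paragraph{Motif Densities}
For a simple graph $F$ on $[k]$, the homomorphism density and the induced density are
\[
t(F,W)=\Prob[F\subseteq G_k(W)],\qquad t'(F,W)=\Prob[F=G_k(W)].
\]
For a finite graph $G$, draw nodes $v_1,\dots,v_k$ independently and uniformly, and join $i,j\in[k]$ when $v_iv_j$ is an edge of $G$. Using this graph in place of $G_k(W)$ defines $t(F,G)$ and $t'(F,G)$. In both cases, inclusion--exclusion gives
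\begin{equation}\label{eq:ie}
t'(H,\cdot)=\sum_{F\supseteq H}(-1)^{|E(F)|-|E(H)|}\,t(F,\cdot).
\end{equation}
All sums over $F$ or $H$ run over labeled graphs on $[k]$. We write $\mathcal F_k$ for the set of their isomorphism classes and $N_k=|\mathcal F_k|$.

\paragraph{Bounded Differences}
We use McDiarmid's inequality~\cite{mcdiarmid} in the following form. If $S$ is a function of independent random variables, and changing the $i$th variable changes $S$ by at most $c_i$, then
\begin{equation}\label{eq:mcd}
\Prob[S\ge \E S+s]\le\exp\Bigl(-2s^2\Big/\sum_i c_i^2\Bigr)\qquad\text{for all }s>0.
\end{equation}

\paragraph{Problem Formulation}
The data are independent graphs $G_1,\dots,G_P$, each distributed as $G_n(W^*)$ for an unknown graphon $W^*$. Their empirical densities are
\[
\bar t(F)=\frac1P\sum_{p=1}^P t(F,G_p),\qquad \bar t'(F)=\frac1P\sum_{p=1}^P t'(F,G_p).
\]

\begin{problem}[Accuracy of Moment Matching]\label{prob}
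Given a graphon $\hat W_\theta$, chosen from the data so that $t(F,\hat W_\theta)$ is close to $\bar t(F)$ for all $F\in\mathcal F_k$, bound $\dc(\hat W_\theta,W^*)$.
\end{problem}

The solution in~\cite{source} proves concentration for each motif, takes a union bound, and applies~\cite[Theorem 3.7(b)]{bclsv}. Ours uses the random neighborhood partitions of Ishigami~\cite{ishigami} and Tao~\cite{tao}. We analyze them by symmetrization and contraction, two devices applied to cuts in~\cite{rv,bk}, and we include the few lines that prove each device.

\section{Anchor Histograms}
\label{sec:method}

We now describe the construction behind the proof and state the result.

\subsection{Methodology}
\label{sub:method}

Fix $k\ge2$, and put
\[
m=\bigl\lceil\tfrac14\log_2k\bigr\rceil,\qquad r=\bigl\lfloor (k-m)/2\bigr\rfloor,\qquad A=\{0,1\}^m.
\]
We assign a block model $B_H$ to every graph $H$ on $[k]$. It is used only in the analysis and does not alter the estimator of~\cite{source}.

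\paragraph{Step 1: Recording pairs of nodes.}
Nodes $1,\dots,m$ are the anchors. The \emph{label} of any other node is the vector in $A$ that lists its adjacencies to the anchors. Form the $r$ disjoint pairs $(m+2i-1,m+2i)$ for $1\le i\le r$. Each pair gives a \emph{record} $(a,b,e)\in A\times A\times\{0,1\}$, consisting of its two labels and the indicator that it is an edge. Let $\hat\nu_H$ be the empirical distribution of these records.

\paragraph{Step 2: Forming the histogram.}
Any distribution $\nu$ of a record $(a,b,e)$ defines a block model $B[\nu]$ on $A$. Its block weights are the distribution of $a$. Its edge probabilities are the conditional means of $e$ given the unordered pair $\{a,b\}$. Here and below, a mean conditioned on a null event is set to $0$. The \emph{anchor histogram} of $H$ is
\[
B_H=B[\hat\nu_H].
\]
For $k=2$ there are no records, and we let $B_H$ be any fixed block model.

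\subsection{Theoretical characterization}

As in~\cite{source}, we assume that training succeeds. Let $\delta_M=3^{-k^2}$.

\begin{assumption}[Accuracy of the Fit]\label{as:fit}
The fitted graphon satisfies $|t(F,\hat W_\theta)-\bar t(F)|<\delta_M/2$ for every $F\in\mathcal F_k$.
\end{assumption}

This is Assumption~1 of~\cite{source} as it is used in the proof there, which sets the tolerance to $\delta_M/2$ and identifies the network's motif estimates with the densities of $\hat W_\theta$.

\begin{theorem}[Cut Distance Bound for Moment Matching]\label{thm:main}
Let $k\ge2$ and $\zeta>0$. Suppose that $n>k(k-1)/\delta_M$, that Assumption~\ref{as:fit} holds, and that
\begin{equation}\label{eq:cond}
2N_k\exp\left(-\frac{Pn}{4k^2}\left(\frac{\delta_M}{2}-\frac{k(k-1)}{2n}\right)^2\right)<\zeta.
\end{equation}
Then, with probability at least $1-\zeta$,
\[
\dc(\hat W_\theta,W^*)<\frac{13}{\sqrt{\log_2k}}.
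\]
\end{theorem}

Theorem~1 of~\cite{source} is this statement with the larger bound $\eta=22/\sqrt{\log_2k}$. The factor $C$ in their definition of $\eta$ equals $1$, since both graphons take values in $[0,1]$. For $k=1$ their bound is infinite.

The proof in Appendix~\ref{app:proof} shows more. For all $n,P\ge1$ and $s>0$, with probability at least $1-\exp(-2Pns^2/k^2)$, every graphon $U$ satisfies
\begin{equation}\label{eq:general}
\dc(U,W^*)\le\frac{12}{\sqrt{\log_2k}}+\sum_H\bigl|t'(H,U)-\bar t'(H)\bigr|+\frac{k(k-1)}{2n}+s.
\end{equation}
In particular, the last two terms can be made small with $n$ polynomial in $k$. The bound also covers numerical integration. If Assumption~\ref{as:fit} is known only for Monte Carlo values, each within $\gamma$ of the true density of $\hat W_\theta$, the conclusion of Theorem~\ref{thm:main} holds with $3^{\binom k2}\gamma$ added to its right-hand side.

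\section{Conclusions}
\label{sec:conclusions}

The guarantee for moment matching follows from the existence of one estimator that is accurate for all graphons on $k$ nodes. The anchor histogram is such an estimator, and its analysis is short because its blocks can be read from the sample and its records are conditionally independent.

Like the original bound, ours is below $1$ only for very large $k$, so it does not explain the good performance reported in~\cite{source} with motifs on four nodes. The order $1/\sqrt{\log k}$ is optimal for estimation from one graph on $k$ nodes~\cite{kv}. A better order for Problem~\ref{prob} therefore cannot come from replacing the histogram by another estimator in this proof.

\appendix

\section{Detailed Related Work}
\label{app:related}

\paragraph{Inverse Counting}
The simplest earlier proof that we know with the required rate is that of~\cite{bclsv}, as presented in~\cite[Chapter 10]{lovasz}. It needs three separate cut norm estimates:
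\begin{enumerate}
\item the weak regularity lemma of Frieze and Kannan~\cite{fk};
\item the theorem that node sampling nearly preserves the cut norm~\cite[Theorem 2.10]{bclsv}, which builds on~\cite{afkk};
\item a bound on the effect of rounding edge probabilities to random edges~\cite[Lemma 4.3]{bclsv}.
\end{enumerate}
Our proof has one such estimate, Lemma~\ref{lem:anchors}. We never bound the cut norm of a sampled matrix, and one count of records handles both the block sizes and the edge noise.

Two other shortcuts are known, but they do not give Theorem~\ref{thm:main}. Comparing the cut norm with the density of $4$-cycles simplifies the second estimate at the cost of a fourth root~\cite[Section 7.1]{bclsv}. Compactness arguments give no explicit rate~\cite[Chapter 4]{zhao}.

From~\cite{bclsv,lovasz} we keep inclusion--exclusion, concentration by exposing one node at a time, and the comparison of two graphons through the distributions of their samples. Making that comparison through an arbitrary estimator is the idea of Le Cam's two-point method.

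\paragraph{Partitions from Random Neighborhoods}
Classifying nodes by their neighbors in a small sample is a familiar device in property testing~\cite{ggr}. Ishigami~\cite{ishigami} proved a regularity lemma using exactly the labels of Section~\ref{sub:method}, with a randomly chosen number of anchors. Tao~\cite{tao} gave a related treatment that includes weak regularity. These are the closest predecessors of Lemma~\ref{lem:anchors}. The point needed here is the rate $m^{-1/2}$ for a fixed number of anchors, for which we know no earlier reference.

\paragraph{Symmetrization and Contraction}
The last part of the proof of Lemma~\ref{lem:anchors} is the classical symmetrization and contraction argument~\cite{lt}. Rudelson and Vershynin~\cite{rv} applied these tools to cut norms of random submatrices. Bender and Krauthgamer~\cite{bk} recently used them to determine the sample complexity of Max-Cut, by bounding a quantity closely related to our $R(z)$. Both papers compare cut values in a matrix and in a sample of it. We use the same tools to show that the anchor partition approximates the graphon.

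\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\subsection{Supporting Lemmas}

Fix a graphon $W$ and anchor positions $z=(z_1,\dots,z_m)\in[0,1]^m$. Let $(X,\sigma)$ be the position and label of a new node. Thus $X$ is uniform on $[0,1]$ and, given $X$, the bits $\sigma_1,\dots,\sigma_m$ are independent with means $W(X,z_j)$. With $(X',\sigma')$ an independent copy, define the block model $W_z=(\pi,Q)$ on $A$ by
\[
\pi_a=\Prob[\sigma=a],\qquad Q_{ab}=\E[W(X,X')\mid\sigma=a,\ \sigma'=b].
\]

\begin{lemma}[Random Anchors Approximate the Graphon]\label{lem:anchors}
If $z$ is uniform on $[0,1]^m$, then $\E\,\dc(W,W_z)\le 5/(2\sqrt m)$.
\end{lemma}

\begin{proof}
For $u$ in the unit ball of $L^2[0,1]$, put $\phi_y(u)=\int_0^1u(x)W(x,y)\,dx$, and let
\[
R(z)=\sup_u\Bigl\{\int_0^1|\phi_y(u)|\,dy-\frac1m\sum_{j=1}^m|\phi_{z_j}(u)|\Bigr\}.
\]
We prove that $\dc(W,W_z)\le R(z)+1/(2\sqrt m)$ and that $\E R(z)\le2/\sqrt m$.

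\emph{Fixed anchors.} Use the coupling $(X,\sigma)$ in~\eqref{eq:cut}. Given $f=f(X,\sigma)$ and $g=g(X',\sigma')$ with values in $[0,1]$, let $\bar f=\E[f\mid\sigma]$ and $\bar g=\E[g\mid\sigma']$. Conditioning on the two labels gives $\E[fg\,Q_{\sigma\sigma'}]=\E[\bar f\bar g\,W(X,X')]$, so
\begin{equation}\label{eq:split}
\E\bigl[fg\,(W(X,X')-Q_{\sigma\sigma'})\bigr]
=\E\bigl[(f-\bar f)\,g\,W(X,X')\bigr]+\E\bigl[\bar f\,(g-\bar g)\,W(X,X')\bigr].
\end{equation}
Let $h=2(f-\bar f)$ and $u(x)=\E[h\mid X=x]$. A variable in $[0,1]$ has variance at most $1/4$, so $\|u\|_2^2\le\E h^2\le1$. Moreover, $\phi_y(u)=\E[h\,W(X,y)]$, and $\E[h\sigma_j]=0$ for every $j$. Writing $\kappa_j$ for the sign of $\phi_{z_j}(u)$, we obtain
\[
\sum_j|\phi_{z_j}(u)|=\E\Bigl[h\sum_j\kappa_j\bigl(W(X,z_j)-\sigma_j\bigr)\Bigr]\le\frac{\sqrt m}{2}
\]
by Cauchy--Schwarz, because the variables $W(X,z_j)-\sigma_j$ are orthogonal and have second moments at most $1/4$. Hence
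\[
\bigl|\E[(f-\bar f)\,g\,W(X,X')]\bigr|=\frac12\bigl|\E[g\,\phi_{X'}(u)]\bigr|
\le\frac12\int_0^1|\phi_y(u)|\,dy\le\frac12\Bigl(R(z)+\frac1{2\sqrt m}\Bigr).
\]
By the symmetry of $W$, the last term of~\eqref{eq:split} obeys the same bound. This proves the first claim.

\emph{Random anchors.} Let $z'$ be an independent copy of $z$, and let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs. The integral in $R(z)$ is the mean of each $|\phi_{z'_j}(u)|$, and exchanging $z_j$ with $z'_j$ preserves the joint distribution. Therefore
\begin{align*}
m\,\E R(z)&\le\E\sup_u\sum_j\bigl(|\phi_{z'_j}(u)|-|\phi_{z_j}(u)|\bigr)\\
&=\E\sup_u\sum_j\epsilon_j\bigl(|\phi_{z'_j}(u)|-|\phi_{z_j}(u)|\bigr)
\le2\,\E\sup_u\sum_j\epsilon_j|\phi_{z_j}(u)|.
\end{align*}
The absolute values can be removed. Indeed, for bounded functions $\alpha,\beta$ and one uniform sign $\epsilon$,
\begin{align*}
2\,\E\sup_u\bigl(\beta(u)+\epsilon|\alpha(u)|\bigr)
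&=\sup_{u,v}\bigl(\beta(u)+\beta(v)+|\alpha(u)|-|\alpha(v)|\bigr)\\
&\le\sup_{u,v}\bigl(\beta(u)+\beta(v)+|\alpha(u)-\alpha(v)|\bigr)
=2\,\E\sup_u\bigl(\beta(u)+\epsilon\alpha(u)\bigr),
\end{align*}
where the last equality holds because $u$ and $v$ can be exchanged. Applying this to each $\epsilon_j$ in turn, with $z$ and the other signs fixed, gives
\[
m\,\E R(z)\le2\,\E\sup_u\sum_j\epsilon_j\phi_{z_j}(u)=2\,\E\Bigl\|\sum_j\epsilon_jW(\cdot,z_j)\Bigr\|_2\le2\sqrt m,
\]
since the squared norm has mean $\sum_j\E\|W(\cdot,z_j)\|_2^2\le m$.
\end{proof}

For a block model $B=(\pi,Q)$ on $A$, let $\nu_B$ be the distribution of the record $(a,b,e)$ in which $a,b$ are independent with distribution $\pi$ and $e$ has conditional mean $Q_{ab}$.

\begin{lemma}[Close Records Give Close Block Models]\label{lem:records}
For every block model $B$ on $A$ and every distribution $\nu$ on $A\times A\times\{0,1\}$, we have $\dc(B,B[\nu])\le2\|\nu_B-\nu\|_1$.
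\end{lemma}

\begin{proof}
Write $B[\nu]=(\tilde\pi,\tilde Q)$ and $\Delta=\|\nu_B-\nu\|_1$. Taking marginals gives $\|\pi-\tilde\pi\|_1\le\Delta$, so there is a coupling $(a,\tilde a)$ of $\pi$ and $\tilde\pi$ with $\Prob[a\ne\tilde a]\le\Delta/2$. With $(b,\tilde b)$ an independent copy,
\[
\dc(B,B[\nu])\le\E|Q_{ab}-\tilde Q_{\tilde a\tilde b}|\le\Delta+\E|Q_{ab}-\tilde Q_{ab}|.
\]
The last expectation is the mean under $\nu_B$ of the function $\operatorname{sgn}(Q_{ab}-\tilde Q_{ab})\,(e-\tilde Q_{ab})$. This function takes values in $[-1,1]$, and it has mean zero under $\nu$ because the sign depends only on $\{a,b\}$. Its mean under $\nu_B$ is therefore at most $\Delta$.
\end{proof}

\begin{lemma}[Accuracy of the Anchor Histogram]\label{lem:hist}
For every graphon $W$, if $H\sim G_k(W)$, then $\E\,\dc(W,B_H)\le\rho_k$, where $\rho_k=6/\sqrt{\log_2k}$.
\end{lemma}

\begin{proof}
Let $\ell=\log_2k$. Since $\dc\le1$, we may assume that $\ell>36$. Condition on the anchor positions $z$. The $r$ pairs are disjoint, so their records are independent, each with distribution $\nu=\nu_{W_z}$. Bounding the error at each of the $2^{2m+1}$ possible records $c$ by its standard deviation, and using Cauchy--Schwarz, gives
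\[
\E\bigl[\|\hat\nu_H-\nu\|_1\bigm|z\bigr]\le\sum_c\sqrt{\nu(c)/r}\le\sqrt{2^{2m+1}/r}.
\]
We have $m\ge\ell/4$, $2^{2m+1}\le8\sqrt k$ and $r\ge k/4$. Lemmas~\ref{lem:anchors} and~\ref{lem:records} now yield
\[
\E\,\dc(W,B_H)\le\frac5{2\sqrt m}+2\sqrt{\frac{2^{2m+1}}r}\le\frac5{\sqrt\ell}+12\cdot2^{-\ell/4}\le\frac6{\sqrt\ell}.
\]
The last step holds because $12\sqrt\ell\,2^{-\ell/4}$ is less than $1$ at $\ell=36$ and decreases from there.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We first prove~\eqref{eq:general}. Define
\[
\psi(H)=\dc(B_H,W^*)\in[0,1],\qquad S=\sum_H\bar t'(H)\,\psi(H).
\]
For any graphon $U$, average the inequality $\dc(U,W^*)\le\dc(U,B_H)+\psi(H)$ over $H\sim G_k(U)$. By Lemma~\ref{lem:hist},
\begin{equation}\label{eq:triangle}
\dc(U,W^*)\le\rho_k+\sum_Ht'(H,U)\,\psi(H)\le\rho_k+\sum_H\bigl|t'(H,U)-\bar t'(H)\bigr|+S.
\end{equation}
This holds for every $U$ and every realization of the data, so it remains to bound the single statistic $S$.

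By definition, $S$ is the average of $\psi(H)$ when $H$ is formed from $k$ independent uniform nodes of a uniformly chosen $G_p$. Two of these nodes coincide with probability at most $\binom k2/n$. For any fixed choice of distinct nodes, $H$ has distribution $G_k(W^*)$. Lemma~\ref{lem:hist} therefore gives
\[
\E S\le\rho_k+\frac{k(k-1)}{2n}.
\]

Generate the data from independent uniform variables $x_{p,i}$ and $\omega_{p,ij}$, where $j<i$, by placing the edge $ij$ in $G_p$ when $\omega_{p,ij}<W^*(x_{p,i},x_{p,j})$. Then $S$ is a function of the $Pn$ independent vectors $\bigl(x_{p,i},(\omega_{p,ij})_{j<i}\bigr)$. Changing one vector affects only edges at node $i$ of $G_p$. That node is used in forming $H$ with probability at most $k/(Pn)$, so $S$ changes by at most $k/(Pn)$. By~\eqref{eq:mcd}, we have $S\le\E S+s$ with probability at least $1-\exp(-2Pns^2/k^2)$. Together with~\eqref{eq:triangle}, this proves~\eqref{eq:general}.

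Finally, take
\[
U=\hat W_\theta,\qquad s=\frac{\delta_M}2-\frac{k(k-1)}{2n}.
\]
The hypothesis on $n$ gives $s>0$, and~\eqref{eq:cond} gives $\exp(-2Pns^2/k^2)<\zeta$. There are $3^{\binom k2}$ pairs of graphs $H\subseteq F$ on $[k]$, so~\eqref{eq:ie} and Assumption~\ref{as:fit} bound the sum in~\eqref{eq:general} by $3^{\binom k2}\delta_M/2$. Thus, with probability at least $1-\zeta$,
\[
\dc(\hat W_\theta,W^*)\le\frac{12}{\sqrt{\log_2k}}+\Bigl(3^{\binom k2}+1\Bigr)\frac{\delta_M}2
\le\frac{12}{\sqrt{\log_2k}}+3^{-k(k+1)/2}<\frac{13}{\sqrt{\log_2k}}.\qedhere
\]
\end{proof}

\end{document}
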